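# The $M^{3/2}$ Duration Threshold of Deep CCA for Incoherent Post-Nonlinear Mixtures With Smooth Gaussian Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—With unlimited data, a deep canonical correlation analysis (DeepCCA) criterion of Lyu and Fu identifies the shared components of two post-nonlinear mixtures. We determine, to the exact exponent, how long a single noiseless continuous-time recording must be for the same conclusion to hold. Each view has $M\to\infty$ channels, and the number of shared components is fixed. The mixing matrices are tall, incoherent, and satisfy the rank conditions of the population theory. The private components are smooth Gaussian processes with finite memory, and the nonlinearities are piecewise smooth. For a recording of duration $T$, the following hold with probability tending to one. If $T\ge M^{3/2+\varepsilon}$, every global optimum recovers the shared signal with zero error, up to an affine map. If $T\le M^{3/2-\varepsilon}$, some global optimum does not. A second transition occurs at exponent one. For $T\le M^{1-\varepsilon}$, all smooth whitened waveforms satisfying finitely many linear constraints are global optima. For $T\ge M^{1+\varepsilon}$, every optimum is an affine, possibly singular, function of the shared signal on all but a vanishing fraction of the recording. The exponent $3/2$ arises because three channels that peak together can imitate a shared component, whereas two cannot.**

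***Index Terms*—Unsupervised multimodal analysis, post-nonlinear mixture model, identifiability, phase transition, functional equations**

## I. Introduction

Canonical correlation analysis (CCA) looks for a signal that can be computed from each of two modalities. Deep variants [3] allow this computation to be nonlinear. The extra freedom can undo unknown sensor distortions, but on limited data it can also create agreement that has no physical source.

Lyu and Fu [1] gave a DeepCCA criterion that provably extracts the shared components of *post-nonlinear mixtures* when the whole data distribution is available. In [2], they bounded the leakage of private components when only $N$ independent samples are available. That bound depends on the complexity of the networks and has no matching lower bound. It therefore leaves open how much data the criterion needs, and what goes wrong with less.

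We study these questions for data that form one recording of smooth signals, as in brain sensing or audio. The amount of data is then the duration $T$. A heuristic count compares $2M$ unknown scalar functions with equations along a curve of duration $T$, and predicts a threshold at $T\approx M$. There is a transition at that point, but exact recovery needs much more.

**Contributions.** We consider noiseless recordings with a fixed number of shared components, smooth finite-memory Gaussian private components, tall incoherent mixing, and piecewise smooth nonlinearities (Assumptions 1–3). We prove that exact recovery by every global optimum has threshold $T=M^{3/2+o(1)}$, with no bound on the size of the learning functions. We also describe two failure mechanisms. Below exponent one, the criterion can output any smooth whitened waveform, subject to finitely many linear constraints. Between exponents one and $3/2$, it can output a few short spikes. Excluding such concentrated outputs lowers the exponent to one for recovery on most of the recording.

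## II. Background

### A. Generative Model and Deep CCA

The model of [1], [2], written in continuous time, is

$$\boldsymbol x^{(q)}(t)=\boldsymbol g^{(q)}\big(\boldsymbol A^{(q)}[\boldsymbol s(t);\boldsymbol c^{(q)}(t)]\big)\in\mathbb R^M,\qquad q=1,2,\quad 0\le t\le T. \tag{1}$$

Here $\boldsymbol s\in\mathbb R^D$ is shared, $\boldsymbol c^{(q)}\in\mathbb R^{D_q}$ is private, and $\boldsymbol g^{(q)}$ acts coordinatewise. Number the channels of both views by $j\in[2M]$ and put $\boldsymbol c=[\boldsymbol c^{(1)};\boldsymbol c^{(2)}]$. Then

$$x_j=g_j(u_j),\qquad u_j=\boldsymbol a_j^\top\boldsymbol s+w_j,\qquad w_j=\boldsymbol p_j^\top\boldsymbol c,$$

where $\boldsymbol p_j$ is zero on the private coordinates of the other view.

Let $\langle\cdot\rangle$ denote the average over $[0,T]$. Let $\boldsymbol y^{(q)}=\boldsymbol B^{(q)}\boldsymbol f^{(q)}(\boldsymbol x^{(q)})$, with $\boldsymbol B^{(q)}\in\mathbb R^{D\times M}$ and coordinatewise $\boldsymbol f^{(q)}$. The DeepCCA criterion is

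$$\min\ \big\langle\|\boldsymbol y^{(1)}-\boldsymbol y^{(2)}\|_2^2\big\rangle\quad\text{s.t.}\quad\big\langle\boldsymbol y^{(q)}(\boldsymbol y^{(q)})^\top\big\rangle=\boldsymbol I,\quad\langle f_j(x_j)\rangle=0,\quad f_j\text{ invertible}. \tag{2}$$

An *exact solution* is a feasible point with zero cost. Its *output* is $\boldsymbol y=\boldsymbol y^{(1)}=\boldsymbol y^{(2)}$. Under our assumptions the true model supplies an exact solution, so the exact solutions are the global optima.

### B. Identifiability Theory and the Remaining Gap

The population result is as follows. Our proofs do not use it.

**Theorem 1** [1]. *Let the $\boldsymbol A^{(q)}$ have absolutely continuous laws, with $D+D_q\le M\le D_q(D_q+1)/2$. Let the latent components be ubiquitously unanchored in the sense of [1]. Then, almost surely, every solution of the population criterion with twice differentiable $f_j\circ g_j$ and no zero entry in $\boldsymbol B^{(q)}$ outputs $\boldsymbol s$ up to a nonsingular affine map.*

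The leakage bound of [2] has order $(M\mathfrak R_N+N^{-1/2})^{1/4}+\sqrt\nu$, where $\mathfrak R_N$ is a Rademacher complexity and $\nu$ is the training cost. Related upper bounds for independent samples appear in [4]–[6]. Our sampling model is different, so our theorem is not a sharpening of those inequalities. Van Vaerenbergh et al. [7] showed that finitely many discrete samples do not in general identify a multichannel Wiener system. Schell and Oberhauser [8] identify nonlinear mixtures of independent continuous-time sources from the law of the process. None of these works locates a duration threshold.

A zero-cost solution of (2) solves a Pexider-type functional equation along a curve. Cauchy's equation on special curves was studied by Sablik [9], Paneah [10], and Shalit [11]. The idea of differentiating such an equation and exploiting the dynamics of the inner maps is found in [10], [11]. We also use two-norm inequalities of Lasota–Yorke type [12], and the overlapping contractions that underlie blenders [13].

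## III. Main Result

We let $M\to\infty$. The integer $D$, the constant $\beta$, and the covariance $\rho$ below are fixed. Everything else may depend on $M$.

**Assumption 1.** We have $M\ge D_q+3D$, and any $D+D_q$ rows of $\boldsymbol A^{(q)}$ are linearly independent. The $\boldsymbol p_j$ are unit vectors, the matrices $\boldsymbol p_j\boldsymbol p_j^\top$ are linearly independent, and $\mu:=\max_{j\ne k}|\boldsymbol p_j^\top\boldsymbol p_k|\to0$.

**Assumption 2.** The signal $\boldsymbol s\in C^\infty(\mathbb R;\mathbb R^D)$ is deterministic and has nonsingular covariance over $[0,T]$. Each $\boldsymbol a_j^\top\boldsymbol s$ and its first two derivatives are bounded by $\beta$. The coordinates of $\boldsymbol c$ are independent centered stationary Gaussian processes with a compactly supported $C^\infty$ covariance $\rho$, normalized by $\rho(0)=-\rho''(0)=1$. We write $\tau=\max\operatorname{supp}\rho$.

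**Assumption 3.** Each $g_j$ is strictly monotone. The functions $g_j$ and $g_j^{-1}$ are *piecewise smooth*, meaning continuous, and $C^\infty$ outside a locally finite set. In (2), $f_j$ ranges over all invertible piecewise smooth functions.

For example, take standard Gaussian matrices with $D_q+3D\le M\le D_q(D_q+1)/2$, and absorb the row normalization into $g_j$. Then $\mu=O(\sqrt{\log M/D_q})$ and Assumption 1 holds with high probability. Any smooth $\boldsymbol s$ with nonsingular covariance and uniformly bounded $\boldsymbol s,\boldsymbol s',\boldsymbol s''$ is then allowed. Assumption 3 admits invertible ReLU networks of every size.

**Theorem 2.** *Under (1) and Assumptions 1–3, fix $\varepsilon\in(0,1/2)$ and let $T=T(M)\ge1$. Each of the following holds with probability tending to one.*

*(a) If $T\le M^{1-\varepsilon}$, there is a subspace $\mathcal W$ of finite codimension in $C^\infty[0,T]$ such that any $D$ orthonormal functions in $\mathcal W$ form the output of an exact solution. In particular, some exact solution has output uncorrelated with $\boldsymbol s$.*

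*(b) If $T\ge M^{1+\varepsilon}$, there is a set $\mathcal C\subset[0,T]$ of measure $(1-o(1))T$ on which every exact solution has the form $\boldsymbol y=\boldsymbol\Theta\boldsymbol s+\boldsymbol o$. The matrix $\boldsymbol\Theta$ may be singular.*

*(c) If $M^{1/2}\le T\le M^{3/2-\varepsilon}$, some exact solution has an output that is constant outside $D$ intervals of length $2\tau+2$ and is not an affine function of $\boldsymbol s$.*

*(d) If $T\ge M^{3/2+\varepsilon}$, every exact solution satisfies*

$$\boldsymbol y(t)=\boldsymbol\Theta\big(\boldsymbol s(t)-\langle\boldsymbol s\rangle\big)\quad\text{for all }t\in[0,T],\qquad\boldsymbol\Theta\text{ nonsingular}.$$

*In (a) and (c), every $f_j\circ g_j$ can be taken to be a $C^\infty$ diffeomorphism, and every entry of $\boldsymbol B^{(q)}$ nonzero.*

Parts (a) and (c) give failure throughout $1\le T\le M^{3/2-\varepsilon}$, so the exponent in (d) is sharp.

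The exponent has a simple explanation. Ordinary levels of a channel are crossed many times, and this pins down its nonlinearity there. Its extreme levels are visited only $T^{o(1)}$ times. We show that a spurious solution needs three channels to make such visits together, and that three suffice. The number of these coincidences is about $M^3/T^2$.

## IV. Proof of Main Theorem

Constants $C,c>0$ do not depend on $M$ or $T$. "W.h.p." means with probability tending to one. Put $\Gamma=\sqrt{2\log M}$ and $U_j=(u_j,u_j')$. We use three facts about Gaussian processes.

**(G1)** The supremum of a bounded separable Gaussian process with variances at most $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/2\sigma^2}$ [14]. Hence, on an interval of fixed length and for $x\ge C$,

$$\Pr\{\sup|(w_j,w_j')|>x\}\le e^{-(x-C)^2/2},\qquad\Pr\{\|w_j\|_{C^2}>x\}\le e^{-cx^2}.$$

These bounds also hold for residuals of $w_j$ after Gaussian regression. Regression reduces variances and, by Jensen's inequality, expected suprema.

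**(G2)** The values and first derivatives of $\boldsymbol c$ at distinct times are jointly nondegenerate, because $\rho$ has a nonzero spectral density. Also, for $a<t$, the law of $\boldsymbol c(t)$ given $\boldsymbol c|_{[0,a]}$ has a density. Indeed, some $t_*\ge a+\tau$ has $\rho(t_*-t)\ne0$. Each coordinate of $\boldsymbol c(t)$ is thus correlated with a variable independent of that past.

**(G3)** Consider a smooth Gaussian map from an open subset of $\mathbb R^n$ to $\mathbb R^{n'}$ whose value at each point is nondegenerate. Almost surely it has no zero if $n'>n$, and only isolated zeros if $n'=n$ [15, Ch. 6]. We apply this to countably many maps. In particular, each $u_j$ has finitely many critical points and finite level sets in $[0,T]$.

Both negative results rest on the following lemma. For a compact interval $K$, let $\mathcal D(K)$ be the $C^\infty$ functions on $\mathbb R$, scalar or vector valued, supported in $K$.

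**Lemma 1.** *Let $EF=\sum_{i=1}^n\boldsymbol C_i\cdot(F\circ\phi_i)$. Suppose each $\boldsymbol C_i$ is a smooth matrix function supported in $K$, and $\phi_i$ is smooth near $\operatorname{supp}\boldsymbol C_i$ with $|\phi_i'|<1$ there. Then $(\mathrm{Id}-E)\mathcal D(K)$ has finite codimension in $\mathcal D(K)$.*

*Proof:* Let $X^r$ be the $C^r$ functions supported in $K$, with norm $\|F\|_r=\sup|F^{(r)}|$. The top-order part of $(EF)^{(r)}$ is $\sum_i\boldsymbol C_i(\phi_i')^rF^{(r)}\circ\phi_i$. So for all large $r$ there is $C_r$ with $\|EF\|_r\le\frac12\|F\|_r+C_r\|F\|_{r-1}$. Hence

$$\|F\|_r\le2\|(\mathrm{Id}-\lambda E)F\|_r+2C_r\|F\|_{r-1},\qquad0\le\lambda\le1.$$

The inclusion $X^r\subset X^{r-1}$ is compact. By Peetre's lemma, $\mathrm{Id}-\lambda E$ therefore has closed range and finite-dimensional kernel. The index is constant along such a path [16, Ch. IV], so $\mathrm{Id}-E$ is Fredholm of index zero on $X^r$.

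Its kernels decrease with $r$. From some $r_1$ on, they equal one space $\mathcal N\subset\mathcal D(K)$. For $r\ge r_1$, the range $\mathcal R_r$ has codimension $\dim\mathcal N$ in $X^r$. So does the larger space $\mathcal R_{r_1}\cap X^r$, because $X^r$ is dense in $X^{r_1}$. These two spaces are therefore equal.

Thus any $G\in\mathcal R_{r_1}\cap\mathcal D(K)$ has a preimage in every $X^r$. These preimages differ by elements of $\mathcal N$, so they are smooth. ∎

We also need to turn waveforms into feasible points. Suppose $\boldsymbol B^{(q)}\boldsymbol A^{(q)}=\boldsymbol0$ and $\psi_j\in C_c^\infty(\mathbb R)$. For large $\Lambda$, the function $h_j(z)=\Lambda z+\psi_j(z)$ is a diffeomorphism. With $f_j=h_j\circ g_j^{-1}$,

$$\boldsymbol y^{(q)}=\sum_{j\in\text{view }q}\boldsymbol b_j\,\psi_j(u_j), \tag{3}$$

where $\boldsymbol b_j$ are the columns of $\boldsymbol B^{(q)}$. Subtracting means centers the $f_j$. By Assumption 1, any $M-D-D_q\ge2D$ columns of $\boldsymbol B^{(q)}$ can be prescribed freely. Each remaining column is then a combination of these with all coefficients nonzero.

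### A. Rigidity at Ordinary Levels: Part (b)

Let $T\ge M^{1+\varepsilon}$. Fix $\eta>0$ with $(1-\eta)(1+\varepsilon)>1$ and $3\eta<2-3/(3/2+\varepsilon)$. Set

$$\ell=\sqrt{2(1-\eta)\log T},\qquad I=[-\ell,\ell],\qquad\mathcal C=\{t\in[0,T]:u_j(t)\in I\text{ for all }j\}.$$

Then $\ell\ge(1+c)\Gamma$. For each $t\in[0,T]$,

$$\Pr\{t\notin\mathcal C\}\le MT^{-1+\eta+o(1)}\to0. \tag{4}$$

By Markov's inequality, $\mathcal C$ has measure $(1-o(1))T$ w.h.p.

A *cover* is a finite family of pairs $(m,J)$, with $J$ a compact time interval, that has two properties. First, on $J$,

$$u_m'>0,\qquad|U_m|\ge\ell+1,\qquad|U_j|\le\ell-1\quad(j\ne m). \tag{5}$$

Second, for every channel $m$, the interiors of its intervals $u_m(J)$ cover $I$.

**Lemma 2.** *W.h.p., each of the three open thirds of $[0,T]$ contains a cover.*

*Proof:* Fix $m$, a level $z\in I$, and a time $t_0$. Let $\Delta=1/(C_2\ell)$, with $C_2$ chosen below. The vector $U_m(t_0)$ is a standard planar Gaussian with a bounded shift. It lies within $\Delta$ of $(z,\sqrt{(\ell+3)^2-z^2})$ with probability $T^{-1+\eta-o(1)}$.

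Given such a value, regression and (G1) show that $\|w_m\|_{C^2[t_0-1,t_0+1]}\le C_1\ell$ with probability at least $1/2$. For large $C_2$, the vector $U_m$ then stays within $1$ of $U_m(t_0)$ on $J=[t_0-\Delta,t_0+\Delta]$. On $J$ we have $|U_m|\ge\ell+1$ and $u_m'\ge\sqrt{6\ell}-2\ge3$. So the interior of $u_m(J)$ contains $[z-\Delta,z+\Delta]$.

The processes $w_j-(\boldsymbol p_j^\top\boldsymbol p_m)w_m$ are independent of $w_m$. By (G1) and a union bound, with conditional probability at least $1/2$,

$$|U_j|\le2\beta+2\mu C_1\ell+\Gamma+C\le\ell-1\quad\text{on }J,\text{ for all }j\ne m.$$

Trials spaced $\tau+2$ apart are independent, and each third holds at least $cT$ of them. All of them fail with probability at most $\exp(-T^{\eta-o(1)})$. Take a union bound over $m$ and a $\Delta$-grid of levels. ∎

A *relation* is a tuple $\psi=(\psi_j)$ of piecewise smooth functions with

$$\sum_{j=1}^{2M}\psi_j(u_j(t))=0\qquad(0\le t\le T). \tag{6}$$

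Each output coordinate $d$ of an exact solution gives the relation $\psi_j=\pm[\boldsymbol b_j]_d\,f_j\circ g_j$, with the sign set by the view.

**Lemma 3.** *Almost surely on the event of Lemma 2, every relation is $C^\infty$ near $I$.*

*Proof:* Let $\Sigma$ be the finite set of pairs $(j,z)$, $z\in I$, such that $\psi_j$ is not smooth near $z$. Suppose $\Sigma\ne\emptyset$. Call a time $t$ *marked* if $(j,u_j(t))\in\Sigma$ for at least two channels $j$. There are finitely many marked times.

Let $(m,z)\in\Sigma$. In each third, the cover gives a time at which $u_m=z$, $u_m'>0$, and all other channels lie in $I$. This time is marked, since otherwise (6) would make $\psi_m$ smooth near $z$.

Choose the third with the fewest marked times, say $t_1,\dots,t_n$. Every element of $\Sigma$ has the form $(j,u_j(t_a))$. The other two thirds contain at least $2n\ge n+1$ marked times. Choose $n+1$ of them. Each chosen time $t'$ gives two equations

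$$u_j(t')=u_j(t_a),\qquad u_k(t')=u_k(t_b),\qquad j\ne k.$$

These are $2n+2$ equations in $2n+1$ distinct times. They are nondegenerate by (G2), since $\boldsymbol p_j$ and $\boldsymbol p_k$ are linearly independent. There are countably many index patterns, and (G3) excludes all of them. ∎

**Lemma 4.** *Almost surely on the event of Lemma 2, every relation has $\psi_j(z)=\alpha_jz+\gamma_j$ on $I$, with $\sum_j\alpha_j\boldsymbol p_j=\boldsymbol0$.*

*Proof:* Fix $r\ge2$ with $2M\big(\frac{\ell-1}{\ell+1}\big)^r\le\frac12$. Let $V(a)$ be the space of tuples in $C^r(I)^{2M}$ that satisfy (6) on $\mathcal C\cap[0,a]$.

*Step 1: $V(T/3)$ is finite-dimensional.* Take $(m,J)$ in the first cover and put $\phi_j=u_j\circ(u_m|_J)^{-1}$. For $\psi\in V(T/3)$,

$$\psi_m=-\sum_{j\ne m}\psi_j\circ\phi_j\quad\text{on }u_m(J)\cap I.$$

Let $\omega(z)=\sqrt{(\ell+1)^2-z^2}$. By (5), $u_m'\ge\omega(u_m)$ and $|u_j'|\le\frac{\ell-1}{\ell+1}\omega(u_j)$. Hence $\omega|\phi_j'|\le\frac{\ell-1}{\ell+1}\,\omega\circ\phi_j$.

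Put $Q(\psi)=\max_j\sup_I\omega^r|\psi_j^{(r)}|$. Differentiating $r$ times gives

$$Q(\psi)\le\tfrac12Q(\psi)+C_*\|\psi\|_{C^{r-1}},$$

with a finite $C_*$ that depends on the recording. So the $C^r$ and $C^{r-1}$ norms are equivalent on $V(T/3)$. By Arzelà–Ascoli its unit ball is precompact, and its dimension is finite.

*Step 2: the surviving tuples are affine.* Fix rationals $T/3<a<t<T$ and condition on $\boldsymbol c|_{[0,a]}$. This fixes $V(a)$. For each element $\psi$ of a basis, consider

$$G_\psi(\boldsymbol v)=\sum_j\psi_j\big(\boldsymbol a_j^\top\boldsymbol s(t)+\boldsymbol p_j^\top\boldsymbol v\big)$$

on the open set where all arguments lie in $(-\ell,\ell)$. The gradient and Hessian of a $C^2$ function vanish at almost every point of its zero set. By (G2), $\boldsymbol c(t)$ has a conditional density.

The following therefore holds almost surely, for all such $a,t$. If $\max_j|u_j(t)|<\ell$ and $V(t)=V(a)$, then every $\psi\in V(a)$ satisfies

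$$\sum_j\psi_j'(u_j(t))\,\boldsymbol p_j=\boldsymbol0,\qquad\sum_j\psi_j''(u_j(t))\,\boldsymbol p_j\boldsymbol p_j^\top=\boldsymbol0. \tag{7}$$

The spaces $V(a)$, $a\ge T/3$, are finite-dimensional and decreasing. They are thus locally constant in $a$ outside a finite set. By continuity, every $\psi\in V(T)$ satisfies (7) at every $t\in(T/3,T)$ with $\max_j|u_j(t)|<\ell$.

Assumption 1 now gives $\psi_j''(u_j(t))=0$ for each $j$. By the second cover, these times reach every level in $(-\ell,\ell)$ of every channel. So each $\psi_j$ is affine on $I$, and the first identity in (7) gives the claim about the slopes. By Lemma 3, every relation restricts to an element of $V(T)$. ∎

The vectors $\boldsymbol p_j$ of the two views occupy disjoint coordinates. So $\sum\alpha_j\boldsymbol p_j$ vanishes within each view. On $\mathcal C$, each output coordinate is therefore affine in $\boldsymbol s$. This proves (b).

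### B. Two Coinciding Peaks Are Harmless: Part (d)

Let $T\ge M^{3/2+\varepsilon}$, and keep $\eta,\ell,\mathcal C$ as above. Choose $D+1$ deterministic times at which the values of $\boldsymbol s$ are affinely independent. By (4), these times and the endpoints $0,T$ lie in $\mathcal C$ w.h.p.

For a relation as in Lemma 4, $\sum_j(\alpha_ju_j+\gamma_j)$ is affine in $\boldsymbol s$ and vanishes at those $D+1$ times. It therefore vanishes identically. So $\tilde\psi_j(z)=\psi_j(z)-\alpha_jz-\gamma_j$ defines a relation that is zero on $I$. We show that every $\tilde\psi_j\circ u_j$ is zero on $[0,T]$.

An *excursion* of channel $j$ is a component of $\{t\in[0,T]:|u_j(t)|>\ell\}$.

**Lemma 5.** *W.h.p., each component of $[0,T]\setminus\mathcal C$ contains excursions of at most two channels.*

*Proof:* An excursion longer than $\tau_*=2\lceil\tau\rceil+1$ contains three integer times spaced $\lceil\tau\rceil$ apart. The values at these times are independent. Such an excursion therefore exists with probability at most $MT^{1-3(1-\eta)+o(1)}\to0$.

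Suppose three distinct channels $j_1,j_2,j_3$ leave $I$ during $[n,n+\tau_*+1]$. Then some sum $\sum_{i=1}^3\pm w_{j_i}(t_i)$, with times in that interval, exceeds $3(\ell-\beta)$. These sums have variance at most $3+6\mu$. By (G1), the probability is at most $T^{-3(1-\eta)+o(1)}$. Summing over triples and integers $n$ gives $M^3T^{-2+3\eta+o(1)}\to0$.

The excursions in one component form a connected overlap graph in which neighbors belong to different channels. If no excursion has neighbors from two different channels, the channels alternate along every path, and only two occur. Otherwise three channels leave $I$ during a single excursion, which we have excluded. ∎

Consider one component. Its endpoints lie in $\mathcal C$. If it involves only one channel, (6) gives the claim there. If it involves channels $j$ and $k$, then on it

$$F:=\tilde\psi_j\circ u_j=-\tilde\psi_k\circ u_k.$$

Suppose $F\not\equiv0$. The function $F$ is continuous, zero at the endpoints, and smooth outside finitely many times. By Sard's theorem, there are uncountably many $v\ne0$ for which $F^{-1}(v)$ is finite, nonempty, and free of critical points of $u_j$ and $u_k$.

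Let $t\in F^{-1}(v)$. Then $|u_j(t)|>\ell$ and $u_j'(t)\ne0$, while $|u_j|\le\ell$ at both endpoints. So $u_j$ takes the same value at another time in the component. That time also lies in $F^{-1}(v)$. The same holds for $u_k$.

Form the bipartite multigraph in which each $t\in F^{-1}(v)$ is an edge joining $(j,u_j(t))$ to $(k,u_k(t))$. It is finite with minimum degree at least two, so it has a cycle. This gives distinct times $t_1,\dots,t_{2n}$ with

$$u_j(t_1)=u_j(t_2),\quad u_k(t_2)=u_k(t_3),\quad\dots,\quad u_k(t_{2n})=u_k(t_1).$$

These are $2n$ equations in $2n$ unknowns, nondegenerate by (G2). By (G3), all such systems together have only countably many solutions, almost surely. Different values of $v$ give different solutions, which is a contradiction.

Hence $\boldsymbol y=\boldsymbol\Theta\boldsymbol s+\boldsymbol o$ on all of $[0,T]$. Centering gives $\boldsymbol o=-\boldsymbol\Theta\langle\boldsymbol s\rangle$, and whitening forces $\boldsymbol\Theta$ to be nonsingular. This proves (d). The invertibility of $f_j$ was not used.

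### C. Three Coinciding Peaks Imitate a Shared Signal: Part (c)

**Lemma 6.** *Fix $\lambda\in(2/3,1)$. Let $\phi_1,\phi_2$ be smooth on $[0,1]$ and sufficiently $C^1$-close to $\lambda x$ and $\lambda x+1-\lambda$, respectively. Then there are smooth $e_i$, compactly supported in $(0,1)\cap\phi_i((0,1))$, such that*

$$\mathcal S(e_1,e_2):=e_1-e_1\circ\phi_1+e_2-e_2\circ\phi_2=0\quad\text{on }[0,1].$$

*The functions $e_1$ so obtained span an infinite-dimensional space.*

*Proof:* Let $K=[1/4,3/4]$, with interior $K^\circ$. Let $Z$ be a short closed interval slightly to the left of $1/4$. For the two affine maps, and hence for nearby maps, we have $0<\phi_i'<1$ and

$$K\subset\phi_1(K^\circ)\cup\phi_2(K^\circ),\qquad Z\subset\phi_1(K^\circ),\qquad\phi_2(Z)\subset K^\circ.$$

Choose smooth $\chi_i$ supported in $\phi_i(K^\circ)$ with $\chi_1+\chi_2=1$ on $K$. For $F\in\mathcal D(K)$,

$$\mathcal S(\chi_1F,\chi_2F)=F-\sum_i(\chi_i\circ\phi_i)(F\circ\phi_i).$$

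By Lemma 1, these functions fill a subspace of finite codimension in $\mathcal D(K)$. For $H\in\mathcal D(Z)$,

$$\mathcal S(H,H\circ\phi_2^{-1})=H\circ\phi_2^{-1}-H\circ\phi_1\in\mathcal D(K).$$

For $H$ in a subspace of finite codimension, this equals $\mathcal S(\chi_1F,\chi_2F)$ for some $F$. Take $e_1=H-\chi_1F$ and $e_2=H\circ\phi_2^{-1}-\chi_2F$. Since $Z\cap K=\emptyset$, we have $e_1=H$ on $Z$. ∎

A high peak of a scalar process $w$ with covariance $\rho$ typically has the shape of $\rho$. We next find an open set of triples near this shape that carry relations.

Let $W=[-\tau-1,\tau+1]$. For $0<b\le1$, a *shape* is a function $v(t)=\operatorname{Cov}(w(t),\xi)$, where $\xi$ is a linear combination of $w(0),w(\pm b),w'(\pm b)$. Write $\|v\|_*$ for the standard deviation of $\xi$. Shapes are supported in $W$, and $\|\rho\|_*=1$.

**Lemma 7.** *For each $\delta\in(0,1/8)$ there are shapes $v_0,v_1,v_2$ with $|\|v_i\|_*-1|\le\delta$, and a $C^1(W)$-neighborhood $\mathcal O$ of this triple, with the following property. Every smooth triple $(\tilde v_i)\in\mathcal O$ admits $\psi_i\in C_c^\infty((1-2\delta,\infty))$ with $\sum_i\psi_i\circ\tilde v_i=0$ on $W$. The possible functions $\psi_1\circ\tilde v_1$ span an infinite-dimensional space.*

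*Proof:* The function $\rho$ has a unique, nondegenerate global maximum at $0$. Choose $b$ so small that $\rho(b)>1-\delta$ and this level is attained only at $\pm b$, with nonzero slope. Then any function $C^1$-close to $\rho$ attains each level near $\rho(b)$ exactly twice in $W$: once rising near $-b$, and once falling near $b$.

By (G2), we can prescribe the values and slopes at $\pm b$ by adding to $\rho$ a shape that depends linearly on the desired changes. Let $v_0=\rho$. Obtain $v_1$ by changing only the slope at $b$, to $\lambda\rho'(b)$. Obtain $v_2$ from $v_1$ by changing only the value at $b$, to $\rho(b)+\gamma(1-\lambda)\rho'(-b)$. For $\lambda<1$ near one and small $\gamma>0$, these shapes are as close to $\rho$ as required.

For a nearby triple $(\tilde v_i)$, let $\sigma_i$ send a rising time to the falling time with the same value of $\tilde v_i$. Describe rising times by the coordinate $x$, where $t=-b+\gamma x$. Put $\phi_i=\sigma_i^{-1}\circ\sigma_0$ for $i=1,2$.

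For the triple $(v_i)$ itself, $\phi_i$ solves $v_i(-b+\gamma\phi_i(x))=v_i(b-\gamma x)$. By Taylor expansion, $\phi_1\to\lambda x$ and $\phi_2\to\lambda x+1-\lambda$ in $C^1[0,1]$ as $\gamma\to0$. Fix a small $\gamma$. Lemma 6 then applies throughout some neighborhood $\mathcal O$.

Take $e_1,e_2$ from that lemma and put $e_0=-e_1-e_2$. Define $\psi_i(\tilde v_i(-b+\gamma x))=e_i(x)$ for $x\in[0,1]$, and $\psi_i=0$ at all other levels.

At rising times the sum $\sum_i\psi_i\circ\tilde v_i$ is $e_0+e_1+e_2=0$. At the falling time $\sigma_0(x)$, $x\in[0,1]$, it is

$$e_0+e_1\circ\phi_1+e_2\circ\phi_2=-\mathcal S(e_1,e_2)=0.$$

At all other times each term vanishes, by the support statement in Lemma 6. ∎

Now let $M^{1/2}\le T\le M^{3/2-\varepsilon}$. Fix $\delta$ small in terms of $\varepsilon$. Put $T_*=\max(T,M)$ and $L=\sqrt{2\log T_*}/(1-4\delta)$.

**Lemma 8.** *Let $G_0,G_1,G_2$ be disjoint sets of $\lfloor M/(2D)\rfloor$ channels. Let $P\subset[0,T]$ be an interval of length $T/D$. W.h.p., there are $j_i\in G_i$ and a window $t_0+W\subset P$ such that $(u_{j_i}(t_0+\cdot)/L)_i\in\mathcal O$, and $u_{j_i}<(1-2\delta)L$ on the rest of $[0,T]$.*

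*Proof:* Place $n_w\asymp T$ windows in $P$, with centers $2\tau+3$ apart. For a window and $j\in G_i$, apply the linear combination defining $v_i$ to $w_j(t_0+\cdot)$. Normalize it to a standard Gaussian $\xi_j$. Within a window the $\xi_j$ have correlations at most $\mu$ in absolute value. Different windows are independent.

Let $L_i=L\|v_i\|_*$. A *hit* is a window and a triple with $\xi_{j_i}\ge L_i$ for all $i$. Any six or fewer of the $\xi_j$ have covariance $\boldsymbol I+O(\mu)$, and $L^2=O(\log M)$. Their joint exceedance probability is therefore the product of the factors $e^{-L_i^2/2}$, times $M^{o(1)}$, uniformly.

Put $n_i=|G_i|e^{-L_i^2/2}\le1$ and $\pi=n_0n_1n_2$. The number $X$ of hits in one window satisfies

$$\mathbb EX=M^{o(1)}\pi,\qquad\mathbb EX^2\le M^{o(1)}\prod_i(n_i+n_i^2)\le M^{o(1)}\pi.$$

So $\Pr\{X>0\}\ge M^{-o(1)}\pi$. For small $\delta$,

$$n_w\pi\ge cTM^3T_*^{-3-O(\delta)}\ge M^{c}.$$

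By independence, there are at least $M^{-o(1)}n_w\pi$ hits w.h.p.

For a given window and triple, regress each $w_{j_i}$ on $\boldsymbol\xi=(\xi_{j_0},\xi_{j_1},\xi_{j_2})$. The conditional mean vanishes outside the window. Inside, it equals $\xi_{j_i}v_i(\cdot-t_0)/\|v_i\|_*+O(\mu|\boldsymbol\xi|)$ in $C^1$. Fix a small $\delta'>0$, depending on $\mathcal O$. Call a hit *defective* if one of the following holds for some $i$:

- $\xi_{j_i}>(1+\delta')L_i$;
- the residual has $C^1$ norm above $\delta'L$ on the window;
- the residual exceeds $(1-3\delta)L$ somewhere in $[0,T]$.

Given a hit, each event has probability at most $M^{-c}$. For the first, use the joint tail estimate above. For the others, use the independence of the residuals from $\boldsymbol\xi$, (G1), and the choice of $L$.

The expected number of defective hits is thus at most $M^{-c+o(1)}n_w\pi$. By Markov's inequality, some hit is not defective w.h.p. Since $\mu\to0$ and $\beta/L\to0$, this hit has the required properties. ∎

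Apply Lemma 8 once for each $d\in[D]$, with disjoint channel sets and nonoverlapping intervals $P$. Take $G_1$ in view 1 and $G_0,G_2$ in view 2. After rescaling levels by $L$, Lemma 7 gives

$$Y_d:=\psi_1(u_{j_1})=-\psi_0(u_{j_0})-\psi_2(u_{j_2})\quad\text{on all of }[0,T].$$

The $Y_d$ are supported in nonoverlapping windows and can be chosen nonzero, so their covariance is nonsingular. By infinite-dimensionality, we may choose $Y_1$ not affine in $\boldsymbol s$.

In (3), give each channel of the $d$th triple a nonzero multiple of the $d$th unit vector as its column. Adjust the scale and sign of its $\psi$ accordingly, and take $\psi_j=0$ on all other channels. At most $2D$ columns per view are prescribed. Generic choices of the multiples and of the free columns make every column nonzero.

Both views now output $(Y_1,\dots,Y_D)$. Center, whiten, and apply a generic common rotation, which makes all entries of $\boldsymbol B^{(q)}$ nonzero. This proves (c).

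### D. Arbitrary Waveforms From Short Recordings: Part (a)

Let $T\le M^{1-\varepsilon}$ and $K=[-1,T+1]$. The covariance $\kappa=-\rho''$ of the velocities has $\kappa(0)=1$ and $|\kappa|<1$ elsewhere. Choose $\tau_0>0$ with $\kappa\ge1/2$ on $[-\tau_0,\tau_0]$. Put

$$\theta_0=\max\Big\{\sqrt{1-\varepsilon},\ \sup_{|t|\ge\tau_0}|\kappa(t)|\Big\}<1.$$

Choose $\theta\in(\theta_0,1)$, and then $0<\tau_1<\min(\tau_0,1)$ with $\kappa\ge\theta$ on $[-\tau_1,\tau_1]$.

**Lemma 9.** *W.h.p., for each $t_0\in\tau_1\mathbb Z\cap[-2,T+2]$, each view has $D$ distinct channels $m$ such that $u_m'>0$ on $[t_0-\tau_0,t_0+\tau_0]$ and*

$$\min_{|t-t_0|\le\tau_1}u_m'(t)>|u_m'(t')|\quad\text{for all }t'\in K\text{ with }|t'-t_0|\ge\tau_0. \tag{8}$$

*Proof:* Split each view into $D$ groups of nearly equal size. It suffices to find one such channel in a given group, with failure probability smaller than every power of $1/M$.

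Fix a small $\delta>0$. Split the group into $n=\lceil\log M\rceil$ subgroups of size $M^{1-o(1)}$. By Slepian's inequality [14], the maximum of $w_j'(t_0)$ over a subgroup stochastically dominates $\sqrt\mu Z_0+\sqrt{1-\mu}\max_jZ_j$, with independent standard Gaussians $Z_j$. It is therefore at least $(1-\delta)\Gamma$, except with probability at most $e^{-\delta^2\Gamma^2/(8\mu)}+e^{-M^c}$.

Condition on $\boldsymbol c'(t_0)$, which determines the $n$ maximizers. Write $w_m'(t)=w_m'(t_0)\kappa(t-t_0)+R_m(t)$. The residuals $R_m$ are independent of $\boldsymbol c'(t_0)$. Put

$$S_m=\max\Big\{\sup_{|t-t_0|\le\tau}|R_m|,\ \sup_K|R_m|-\sqrt{1-\varepsilon}\,\Gamma\Big\}.$$

By (G1) and a union bound over unit intervals, $\mathbb ES_m\le C$. The average of $S_m$ over the maximizers is the supremum of a Gaussian process with variances at most $1/n+\mu$. It exceeds $\delta\Gamma$ with probability at most $\exp(-c\Gamma^2/(1/n+\mu))$. All these failure probabilities are small enough.

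Some maximizer thus has $v:=w_m'(t_0)\ge(1-\delta)\Gamma$ and $S_m\le\delta\Gamma$. For large $M$ we have $\beta\le\delta\Gamma$. Then $u_m'\ge v/2-2\delta\Gamma$ within $\tau_0$ of $t_0$, and $u_m'\ge\theta v-2\delta\Gamma$ within $\tau_1$. At the times $t'$ in (8), $|u_m'|\le\theta_0\max(v,\Gamma)+2\delta\Gamma$. A small $\delta$ gives both claims. ∎

Fix a view. Choose a generic $\boldsymbol B$ with $\boldsymbol B\boldsymbol A^{(q)}=\boldsymbol0$, so that all its entries and all its $D\times D$ minors are nonzero. Let $t_k$ be the grid points of Lemma 9. Let $\boldsymbol B_k$ consist of the columns of the $D$ channels selected at $t_k$. Take a smooth partition of unity $(\chi_k)$ on $K$, with $\chi_k$ supported in $J_k=(t_k-\tau_1,t_k+\tau_1)$.

Let $F\in\mathcal D(K)$ take values in $\mathbb R^D$. If $m$ is the $i$th channel selected at $t_k$, define

$$\psi_{k,i}(u_m(t))=\chi_k(t)\,[\boldsymbol B_k^{-1}F(t)]_i\qquad(t\in J_k),$$

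and let $\psi_{k,i}$ be zero at other levels. Let $\psi_m$ be the sum of the functions assigned to channel $m$.

For $|t-t_k|\le\tau_0$, monotonicity of $u_m$ shows that $\psi_{k,i}(u_m(t))$ equals the right side above. These contributions to $\sum_m\boldsymbol b_m\psi_m(u_m)$ add up to $F$.

For $|t-t_k|>\tau_0$, the term $\psi_{k,i}(u_m(t))$ is either zero or equal to $(\chi_k[\boldsymbol B_k^{-1}F]_i)\circ\phi$, where $\phi=(u_m|_{J_k})^{-1}\circ u_m$. It vanishes near $|t-t_k|=\tau_0$. By (8), $|\phi'|<1$ wherever this term occurs in $K$.

Multiply these latter terms by a cutoff in $\mathcal D(K)$ that equals one on $[0,T]$. We obtain

$$\sum_m\boldsymbol b_m\psi_m(u_m)=(\mathrm{Id}-E)F\quad\text{on }[0,T],$$

with $E$ as in Lemma 1. Every smooth function on $[0,T]$ extends to $\mathcal D(K)$. By (3), this view can therefore output every element of a subspace of finite codimension in $C^\infty([0,T];\mathbb R^D)$.

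Intersect the subspaces of the two views. Let $\mathcal W$ be the zero-mean scalar functions whose products with all $D$ unit vectors lie in the intersection. It has finite codimension, and orthonormal $D$-tuples in $\mathcal W$ are outputs of exact solutions. Orthogonality to $\boldsymbol s$ adds only $D$ linear constraints. This proves (a) and completes the proof of Theorem 2. ∎

## V. Consequences for the Learning Criterion

### A. Excluding Spikes

Part (c) exploits the fact that an output concentrated on a few short intervals can satisfy the whitening constraint. Call an exact solution *spread* if no nonzero linear combination of its outputs is constant on a set of measure above $T/2$. This property involves only the output. The true solution has it whenever $\boldsymbol s$ does.

**Corollary 1.** *Under Assumptions 1–3, the following hold w.h.p. If $T\ge M^{1+\varepsilon}$, every spread exact solution equals a nonsingular affine function of $\boldsymbol s$ on a $1-o(1)$ fraction of the recording. If $1\le T\le M^{1-\varepsilon}$, some spread exact solution differs from every affine function of $\boldsymbol s$ on at least a $1/(D+2)$ fraction.*

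*Proof:* In Theorem 2(b), a singular $\boldsymbol\Theta$ would make a nonzero combination of outputs constant on $\mathcal C$. This gives the first claim.

For the second, consider the polynomials that agree with some affine function of $\boldsymbol s$ outside a set of measure below $T/(D+2)$. Any $D+2$ of them are linearly dependent on a set of positive measure, and hence everywhere. So they span a finite-dimensional space. Choose $D$ orthonormal polynomials in $\mathcal W$, the first outside this space. Their nonzero combinations are nonconstant polynomials, so the solution is spread. ∎

### B. Sampled Recordings

Faster sampling cannot make up for a short recording. The solutions in (a) and (c) have zero cost on every set of sampling times. On any sufficiently fine grid, they can be centered and whitened again.

Conversely, fix a recording for which the proof of (d) applies, and take $N$ equally spaced samples. Consider feasible points of the sampled criterion whose costs tend to zero as $N\to\infty$. Suppose the $\boldsymbol B^{(q)}$ stay bounded, and each derivative of $f_j\circ g_j$, including order zero, stays bounded on compact sets. By Arzelà–Ascoli, every subsequence has a further subsequence converging to a smooth, centered, whitened point of zero cost. Section IV-B did not use invertibility, so the limit outputs $\boldsymbol\Theta(\boldsymbol s-\langle\boldsymbol s\rangle)$ with $\boldsymbol\Theta$ nonsingular. The recovery error thus tends to zero uniformly while the duration stays fixed. We do not claim a rate in $N$.

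## VI. Conclusions

For noiseless post-nonlinear recordings under Assumptions 1–3, DeepCCA recovers the shared signal exactly at every global optimum above duration $M^{3/2+o(1)}$, and fails to do so below it. If spike-like outputs are excluded, recovery on most of the recording has threshold $M^{1+o(1)}$ instead. The gap between the two exponents comes from triples of channels that peak together.

The results concern global optima and do not say which optimum a training algorithm finds. We have not bounded the codimension in Theorem 2(a). The thresholds for square mixing matrices, for merely continuous nonlinearities, and under sensor noise are not determined here.
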